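# Membership Queries Help Agnostic Learning at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Assuming one-way functions, Feldman (2009) showed that membership queries help in agnostic learning under the uniform distribution. His concept class depends on a polynomial $p$, and his learner requires accuracy $\varepsilon\ge 1/p(n)$. He asked whether this restriction can be removed.

We remove it under a weaker assumption. We give one explicit class that is properly agnostically learnable with non-adaptive queries in time $\mathrm{poly}(n,1/\varepsilon)$ for every $\varepsilon>0$. If auxiliary-input one-way functions exist, the class is not even weakly learnable from noiseless random examples. Exponentially secure pseudorandom generators give a separation between polynomial time and time $2^{\Omega(n)}$, the largest possible up to the constant in the exponent. At accuracy $n^{-K}$, $K\ge1$, each query differs from a random example in only $O(K)$ bits, which is optimal up to a constant factor.

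**Keywords:** agnostic learning, membership query, local query, separation, one-way function

## 1. Introduction

An agnostic learner (Haussler, 1992; Kearns et al., 1994) receives arbitrarily labeled examples and must predict to within $\varepsilon$ of the error of the best concept in a given class. Kearns et al. asked whether this task becomes easier when the learner may also request the labels of points that it chooses. Feldman (2009) proved that it does not if the learner has to handle every distribution on points.

Under the uniform distribution, parities and decision trees have efficient agnostic query algorithms (Goldreich and Levin, 1989; Gopalan et al., 2008). These give separations if learning parities, or sparse parities, with noise is hard. Under the Gaussian distribution, Diakonikolas et al. (2024) learn halfspaces with queries in time $\mathrm{poly}(n)2^{\mathrm{poly}(1/\varepsilon)}$, and contrast this with statistical-query and lattice-based lower bounds for random examples. Lange and Qiao (2025) review the known separations and show that queries are much less useful in testable learning.

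Against general algorithms, each of these separations needs a particular problem to be hard. To our knowledge, the only separation from a general assumption is Theorem 8 of Feldman (2009). It states that if one-way functions exist, then for each polynomial $p$ there is a class that is hard to learn weakly from uniform examples and is agnostically learnable with queries for $\varepsilon\ge1/p(n)$. Efficient agnostic learning requires success for every $\varepsilon$, so this does not separate the two models as they are defined. Feldman left that as an open problem.

### 1.1 Our Contribution

We solve the problem and strengthen the separation in three further respects.

- **Every accuracy.** One class is agnostically learnable with queries in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ for all $\varepsilon$, and is hard to learn weakly from random examples (Theorem 5). The learner is proper and non-adaptive.
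- **A weaker assumption.** Auxiliary-input one-way functions suffice. For instance, the separation holds if Graph Isomorphism is not in $\mathsf{BPP}$, a worst-case statement not known to imply one-way functions. Neither the class nor its learner depends on the assumption.
- **An exponential gap.** Given exponentially secure generators, a variant of the class needs time $2^{\Omega(n)}$ from random examples (Theorem 6). Parities cannot give such a gap, since at constant accuracy they are agnostically learnable in time $2^{O(n/\log n)}$ (Blum et al., 2003; Feldman et al., 2006).
- **Optimal locality.** Awasthi et al. (2013) showed that queries within a fixed constant distance of random examples do not help in this setting. We show that distance $O(K)$ suffices at accuracy $n^{-K}$, and that every class that is hard to learn weakly requires distance at least $K/2$ (Section 3.6).

From Feldman (2009), who builds on Elbaz et al. (2007), we take the plan of dividing the domain into parts, each carrying a masked encoding of the keys to earlier parts. We combine it with the one-way sequences of Blum (1994), which are built on the tree of Goldreich et al. (1986). Blum used these sequences to separate PAC from online learning, and Bun (2020) used them in private learning. Our locality lower bound adapts the coding argument of Awasthi et al. (2013).

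### 1.2 Organization

Section 2 fixes notation and states the results that we use. Section 3 contains the construction and its analysis. Section 4 discusses the assumption.

## 2. Preliminaries

Concepts are functions from $\{0,1\}^n$ to $\{-1,1\}$, and $n$ is assumed to exceed a suitable constant. Logarithms are to base 2. We write $U$ for the uniform distribution and $\langle f,g\rangle=\mathbf E_U[fg]$. Hypotheses are Boolean circuits. An algorithm that runs in time $T$ makes at most $T$ oracle calls and outputs at most $T$ bits.

### 2.1 PAC and Agnostic Learning Models

An algorithm learns $\mathcal C$ with *advantage* $\rho$ if, given uniform examples labeled by any $f\in\mathcal C$, it outputs with probability at least $1/2$ a hypothesis of error at most $1/2-\rho$. The class is *weakly PAC learnable* if this is possible in polynomial time with $\rho\ge 1/\mathrm{poly}(n)$.

For $\phi:\{0,1\}^n\to[-1,1]$, let $A=(U,\phi)$ be the distribution of a uniform point $x$ together with a label in $\{-1,1\}$ of conditional mean $\phi(x)$. The error of $h$ on $A$ is
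$$\Delta(A,h)=\frac{1-\langle\phi,h\rangle}{2},$$
and $\Delta(A,\mathcal C)$ is its minimum over $\mathcal C$. An *agnostic learner* takes $\varepsilon,\delta\in(0,1)$ and, for every such $A$, outputs with probability at least $1-\delta$ a hypothesis with $\Delta(A,h)\le\Delta(A,\mathcal C)+\varepsilon$. It is *efficient* if it runs in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$, and *proper* if $h\in\mathcal C$.

### 2.2 Membership Queries

On query $x$, the oracle $\mathrm{MEM}(A)$ returns an independent label of mean $\phi(x)$. When $\phi$ is Boolean, this is ordinary query access to an arbitrary function. Queries are *non-adaptive* if they do not depend on any labels. A query is *$r$-local* if it lies within Hamming distance $r$ of a random example already drawn (Awasthi et al., 2013).

### 2.3 List-Decodable Codes

**Theorem 1 (Sudan, 1997; Guruswami and Sudan, 1999)** *Given $\nu$ distinct pairs in $\mathbb F_q^2$ and an integer $s\ge1$, one can list in time $\mathrm{poly}(q,s)$ all polynomials of degree at most $s$ that pass through more than $\sqrt{2s\nu}$ of the pairs.*

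We use the Reed–Solomon code concatenated with the Hadamard code. Identify $\mathbb F_{2^k}$ with $\{0,1\}^k$. For $z\in\{0,1\}^s$, put $P_z(X)=\sum_{j=1}^s z_jX^{j-1}$ and define $W_{k,z}:\{0,1\}^{2k}\to\{-1,1\}$ by
$$W_{k,z}(\alpha,\beta)=(-1)^{P_z(\alpha)\cdot\beta},$$
where the dot is the inner product modulo 2. The next lemma is standard (see Guruswami and Sudan, 2000). We prove it to fix the parameters.

**Lemma 2** *Let $0<\eta\le1$ and $2^k>32s/\eta^4$. Given $y:\{0,1\}^{2k}\to\{-1,1\}$, one can compute in time $2^{O(k)}$ a list containing every $z\in\{0,1\}^s$ with $|\langle y,W_{k,z}\rangle|\ge\eta$.*

**Proof** Let $q=2^k$ and $\hat y_\alpha(\omega)=\mathbf E_\beta[y(\alpha,\beta)(-1)^{\omega\cdot\beta}]$. Keep the pairs $(\alpha,\omega)$ with $|\hat y_\alpha(\omega)|\ge\eta/2$. By Parseval's identity there are $\nu\le4q/\eta^2$ of them. If $|\langle y,W_{k,z}\rangle|\ge\eta$, then $\mathbf E_\alpha|\hat y_\alpha(P_z(\alpha))|\ge\eta$, so $P_z$ passes through at least $\eta q/2$ of the pairs. The assumption on $q$ gives $\eta q/2>\sqrt{2s\nu}$, and Theorem 1 applies. ■

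### 2.4 Pseudorandom Generators

A *generator* is any circuit $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ with $\lambda\ge1$. The *advantage* of an algorithm $D$ on $G$ is $\Pr[D(G(w))=1]-\Pr[D(y)=1]$, for uniform $w$ and $y$.

**Definition 3** *A polynomial-time computable family $\{f_\xi\}_{\xi\in\{0,1\}^*}$, with inputs of length polynomial in $|\xi|$, is an* auxiliary-input one-way function *if the following holds. For every probabilistic polynomial-time $I$ and every polynomial $p$, there are infinitely many $\xi$ with*
$$\Pr_x\big[I(\xi,f_\xi(x))\in f_\xi^{-1}(f_\xi(x))\big]<1/p(|\xi|).$$

Every one-way function gives such a family. One also exists if some language outside $\mathsf{BPP}$ has a statistical zero-knowledge proof (Ostrovsky, 1991; Ostrovsky and Wigderson, 1993). Graph Isomorphism has such a proof (Goldreich et al., 1991).

**Theorem 4 (Håstad et al., 1999; see Applebaum et al., 2008, for auxiliary inputs)** *If auxiliary-input one-way functions exist, then there is a polynomial-time map from strings $\xi$ to generators $G_\xi$ with the following property. No probabilistic polynomial-time algorithm, given $\xi$, has advantage at least $1/\mathrm{poly}(|\xi|)$ on $G_\xi$ for all sufficiently long $\xi$.*

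A polynomial-time constructible sequence of generators $G_\lambda$, with seed lengths $\lambda$, is *exponentially secure* if there is $c_0>0$ such that every randomized algorithm running in time $2^{c_0\lambda}$ has advantage at most $2^{-c_0\lambda}$ for all large $\lambda$.

## 3. Learning with Respect to the Uniform Distribution

Our main result is the following.

**Theorem 5** *There is an explicit class $\mathcal C$ over $\{0,1\}^n$, whose concepts have $(n+2)$-bit descriptions and can be evaluated in polynomial time, with these properties.*

1. *If auxiliary-input one-way functions exist, and in particular if one-way functions exist, then $\mathcal C$ is not weakly PAC learnable under the uniform distribution.*
2. *Unconditionally, there is an algorithm* `Learn` *that, for every $A=(U,\phi)$ and all $\varepsilon,\delta\in(0,1)$, uses $\mathrm{MEM}(A)$ and random examples to find, with probability at least $1-\delta$, a concept $h\in\mathcal C$ with $\Delta(A,h)\le\Delta(A,\mathcal C)+\varepsilon$. It runs in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$. Its queries are non-adaptive and $O(L/\log(2n/L))$-local, where $L=\min\{n,\log(n/\varepsilon)\}$.*

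A different choice of parameters gives the exponential gap.

**Theorem 6** *If exponentially secure generators exist, then there are a constant $c>0$ and a class $\mathcal C'$ of polynomial-size circuits such that no algorithm running in time $2^{cn}$ learns $\mathcal C'$ from uniform examples with advantage $2^{-cn}$. Item 2 of Theorem 5 holds for $\mathcal C'$, except that the hypothesis may lie outside $\mathcal C'$ when $\varepsilon<2^{-cn}$.*

### 3.1 Background

Feldman's concepts have $p$ parts of equal weight and a separate key for each part. A part encodes all earlier keys, masked by a pseudorandom function under its own key. The learner decodes the last part on which the labels correlate noticeably with the concept, and so reconstructs everything before it. It cannot reconstruct that part itself, which costs $\Theta(1/p)$ in accuracy.

Encoding a part's own key inside it would remove this loss, but pseudorandomness gives no guarantee for such circular use of a key. Nor can one simply take $p$ superpolynomial. Both the description length and the loss in the security reduction grow linearly with $p$.

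### 3.2 Outline

Our parts are the leaves of a binary tree of depth $d$, and a generator derives seeds down the tree. As in Blum (1994), at most $d$ seeds determine all leaves to the left of leaf $i$, while the seed of $i$ remains pseudorandom. Part $i$ encodes these seeds and is multiplied by one sign, taken from the seed of $i$.

One sign suffices because a random sample almost never visits a part twice. We prove hardness by replacing the sampled labels with coin flips from right to left. The loss then depends on the sample size and on $d$, and not on the number $2^d$ of parts. A query learner can stay inside one part, where the unknown sign does not interfere with decoding.

Three further choices give the remaining properties.

- The generator's circuit is encoded together with the seeds, so one class serves for all generators.
- A concept may stop at any leaf and repeat its last codeword in all later parts. The learner's partial reconstructions are then concepts themselves. The repeated codeword also lets the learner recover such a concept completely whenever its tail matters.
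- The codeword is a product of codes of different lengths, each accessed through Hamming-code syndromes. At each accuracy the learner reads one factor by flipping a few bits.

### 3.3 The Construction

The parameters are a depth $1\le d\le n/2$ and a polynomially bounded key length $s\ge n$. Write a point as $(i,x)$ with $i\in\{0,1\}^d$ and $x\in\{0,1\}^{n-d}$. The points with first component $i$ form *part* $i$. We order the $N=2^d$ parts lexicographically.

**The code.** Let $\mathcal K$ be the set of powers of two $k$ with $1\le k\le n/256$. For $k\in\mathcal K$, set
$$\mu_k=\left\lfloor\tfrac12\log(n/k)\right\rfloor,\qquad r_k=\lceil2k/\mu_k\rceil\le\left\lceil\frac{8k}{\log(n/k)}\right\rceil. \tag{1}$$
Reserve a block $B_k$ of coordinates of $x$, made of $r_k$ groups of $2^{\mu_k}-1$ coordinates. Since $r_k\le2k$, we have $|B_k|\le2\sqrt{nk}$. Hence
$$\sum_{k\in\mathcal K}|B_k|\le\frac{n/8}{1-2^{-1/2}}<\frac n2,$$
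and we can take the blocks to be disjoint.

Name the coordinates of each group by the nonzero vectors of $\{0,1\}^{\mu_k}$. The *syndrome* of a group is the XOR of the names of its coordinates that equal 1. Let $S_k(x)$ be the first $2k$ bits of the concatenated syndromes of the groups in $B_k$. This map is linear over $\mathbb F_2$.

Any syndrome can be produced by setting at most one coordinate to 1. So for each $u\in\{0,1\}^{2k}$ we can compute a vector $e_k(u)$, supported on $B_k$ and of weight at most $r_k$, with $S_k(e_k(u))=u$.

For $z\in\{0,1\}^s$, define
$$\mathrm{Enc}_z(x)=\prod_{k\in\mathcal K}W_{k,z}(S_k(x)).$$
Adding $e_k(u)$ to $x$ changes only the factor indexed by $k$. Therefore
$$\mathrm{Enc}_z(x\oplus e_k(u))=\pm W_{k,z}(S_k(x)\oplus u), \tag{2}$$
with a sign that does not depend on $u$.

**The keys.** View the strings of length at most $d$ as the nodes of a binary tree. For a leaf $t$, let
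$$\Lambda(t)=\{t_1\cdots t_{\ell-1}0:\ t_\ell=1\}.$$
These are the maximal nodes all of whose leaves are smaller than $t$.

A *key* is a tuple $\kappa=(G,t,(w_v)_{v\in\Lambda(t)})$, where $G$ is a generator with some seed length $\lambda$ and each $w_v\in\{0,1\}^\lambda$. We write it as a self-delimiting description of $G$, followed by $t$ and by $d$ slots of $\lambda$ bits. Slot $\ell$ holds the seed of the node of $\Lambda(t)$ at depth $\ell$, or zeros if there is no such node.

Let $|G|$ be the length of the description of $G$. We say that $G$ *fits* if $|G|+d(\lambda+1)\le s$. We allow only generators that fit, and we pad keys with zeros to $s$ bits. Whether a string is a key can be checked in polynomial time.

The rule $(w_{v0},w_{v1})=G(w_v)$ extends the seeds of $\kappa$ to every node whose leaves are all smaller than $t$. Define
$$\kappa|_i=\begin{cases}(G,i,(w_v)_{v\in\Lambda(i)})& i<t,\\ \kappa& i\ge t.\end{cases}$$
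Restricting a key does not change any seed that remains defined. Thus, for $i<j\le t$,
$$(\kappa|_j)|_i=\kappa|_i,\quad\text{and }\kappa|_j\text{ and }\kappa\text{ give leaf }i\text{ the same seed.} \tag{3}$$

**The concepts.** Let $\mathrm{sg}(w)$ be $1$ if the first bit of $w$ is 0, and $-1$ otherwise. For a key $\kappa$ and signs $b,b'$, define
$$g_{\kappa,b,b'}(i,x)=\sigma_i\cdot\mathrm{Enc}_{\kappa|_i}(x),\qquad
\sigma_i=\begin{cases}\mathrm{sg}(w_i)&i<t,\\ b&i=t,\\ b'&i>t.\end{cases}$$
Let $\mathcal C^{d,s}_n$ be the class of these functions. Each has an $(s+2)$-bit description and can be evaluated in polynomial time.

The class $\mathcal C$ of Theorem 5 has $d=\lfloor\sqrt n\rfloor$ and $s=n$. The class $\mathcal C'$ of Theorem 6 has $d=\lfloor n/2\rfloor$, and $s$ is a polynomial large enough that the assumed generator with seed length $n$ fits. In both cases the one-bit generator $w\mapsto(w,w)$ fits.

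### 3.4 Hardness of Learning $\mathcal C_n^{d,s}$ From Random Examples

**Theorem 7** *Suppose that* `Alg` *learns $\mathcal C_n^{d,s}$ from uniform examples in time $T$ with advantage $\rho$. Let $m=T+\lceil8/\rho^2\rceil$, and assume $5m^2\le2^d$. Then there is an algorithm $D$ that, given $n$ and any generator $G$ that fits, runs in time $\mathrm{poly}(n,m)$ and has advantage at least $1/(8dm)$ on $G$.*

**Proof** Call a sequence of $m$ points *bad* if two of them lie in the same part or one lies in part $1^d$. Uniform points are bad with probability at most $m^22^{-d}\le1/5$.

Define a procedure `Test` on $m$ labeled points. It rejects if the points are bad. Otherwise it runs `Alg` for at most $T$ steps on the first $T$ examples. It accepts if the output is a circuit whose empirical error on the remaining examples is at most $1/2-\rho/2$.

Choose a uniform seed for the root and derive all other seeds with $G$. Let $\kappa=(G,1^d,(w_v)_{v\in\Lambda(1^d)})$ and $g=g_{\kappa,1,1}$. For $j\ne1^d$, the label that $g$ gives to $(j,x)$ is
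$$\mathrm{sg}(w_j)\cdot\mathrm{Enc}_{(G,j,(w_v)_{v\in\Lambda(j)})}(x). \tag{4}$$

All experiments below draw $m$ uniform points and reject if they are bad. Otherwise they label the points and pass them to `Test` in the order drawn. In experiment $a$, for $0\le a\le m$, the $a$ points with the smallest part indices are labeled by $g$ and the others by independent fair coins. Let $p_a$ be the acceptance probability.

By Hoeffding's inequality, the empirical error deviates from its mean by $\rho/2$ or more in a given direction with probability at most $e^{-4}$. Hence $p_0\le e^{-4}$ and $p_m\ge\frac12(1-e^{-4})-\frac15$, so
$$p_m-p_0\ge1/4. \tag{5}$$

For $1\le a\le m$ and $0\le\ell\le d$, define experiment $(a,\ell)$ as follows. Let $i$ be the $a$-th smallest part index in the sample, and let $v_0,\dots,v_d=i$ be the path from the root to $i$. Give independent uniform seeds to $v_\ell$ and to the siblings of $v_1,\dots,v_\ell$. Derive the seeds of their descendants with $G$. Label the points in parts $j\le i$ by (4), and the others by fair coins.

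These labels are well defined. Only $v_0,\dots,v_{\ell-1}$ have no seed, and for $j\le i$ no node of $\Lambda(j)$ lies on the path to $i$.

Let $p_{a,\ell}$ be the acceptance probability. Let $p'_{a,\ell}$ be the acceptance probability when the label in part $i$ is also replaced by a fair coin. Then
$$p_{a,0}=p_a,\qquad p'_{a,0}=p_{a-1},\qquad p_{a,d}=p'_{a,d}. \tag{6}$$
The first two identities hold by definition. For the third, when $\ell=d$ the seed $w_i$ is uniform and independent of all other seeds. It enters the labels only through the factor $\mathrm{sg}(w_i)$ of the single point in part $i$. That label is therefore already an independent fair coin.

On input $y\in\{0,1\}^{2\lambda}$, the algorithm $D$ chooses $a\in\{1,\dots,m\}$ and $\ell\in\{1,\dots,d\}$ uniformly. It sets up experiment $(a,\ell)$, using the two halves of $y$ as the seeds of the two children of $v_{\ell-1}$. With probability $1/2$ it runs the unprimed experiment and outputs 1 on acceptance. Otherwise it runs the primed experiment and outputs 1 on rejection. It computes only the seeds that occur in the sampled labels, each with at most $d$ evaluations of $G$. Its running time is thus $\mathrm{poly}(n,m)$.

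If $y$ is uniform, $D$ simulates the experiment with index $(a,\ell)$. If $y=G(w)$ for uniform $w$, it simulates the experiment with index $(a,\ell-1)$, with $w$ as the seed of $v_{\ell-1}$. By (5) and (6), its advantage is
$$\frac1{2dm}\sum_{a=1}^m\sum_{\ell=1}^d\Big[(p_{a,\ell-1}-p_{a,\ell})-(p'_{a,\ell-1}-p'_{a,\ell})\Big]=\frac{p_m-p_0}{2dm}\ge\frac1{8dm}.\qquad■$$

**Proof of item 1 of Theorem 5** Suppose that $\mathcal C$ is weakly PAC learnable, and take $G_\xi$ from Theorem 4. Choose $n\ge|\xi|$, polynomial in $|\xi|$, so that the description length and seed length of $G_\xi$ are at most $n^{1/3}$. For long enough $\xi$ the generator fits. Also $5m^2\le2^{\lfloor\sqrt n\rfloor}$, because $m=\mathrm{poly}(n)$. Theorem 7 then gives inverse-polynomial advantage in polynomial time for all long $\xi$, contradicting Theorem 4. ■

**Proof of the lower bound in Theorem 6** Suppose $T\le2^{cn}$ and $\rho=2^{-cn}$, so that $m\le10\cdot2^{2cn}$. For small $c$ and large $n$ we have $5m^2\le2^{\lfloor n/2\rfloor}$. Theorem 7 distinguishes the generator of seed length $n$ in time $\mathrm{poly}(n)2^{O(cn)}$ with advantage at least $2^{-2cn}/(40n)$. This contradicts exponential security once $c$ is small enough in terms of $c_0$. ■

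### 3.5 Agnostic Learning of $\mathcal C_n^{d,s}$ with Membership Queries

The next theorem completes the proofs of Theorems 5 and 6.

**Theorem 8** *For either choice of parameters, $\mathcal C_n^{d,s}$ has an efficient agnostic learner whose queries are non-adaptive and $O(L/\log(2n/L))$-local. There is a constant $c>0$ such that the learner is proper whenever $s=n$ or $\varepsilon\ge2^{-cn}$.*

**Proof** Set $\gamma=\varepsilon/2$, and let $k$ be the least power of two with $2^k>512s/\gamma^4$. Then
$$2^k\le(512s/\gamma^4)^2=\mathrm{poly}(n/\varepsilon). \tag{7}$$

Suppose first that $k>n/256$. By (7), $2^n=\mathrm{poly}(n/\varepsilon)$ and $\varepsilon<2^{-cn}$ for a suitable constant $c$. Here `Learn` makes no queries and draws $O((2^n+\log(1/\delta))/\varepsilon^2)$ examples. By Hoeffding's inequality and a union bound, with probability $1-\delta$ these estimate the errors of all Boolean functions to within $\varepsilon/2$. If $s=n$, it enumerates the at most $2^{n+2}$ concepts and returns one of least empirical error. Otherwise it returns the table of majority labels, which minimizes empirical error among all Boolean functions. Either choice has the required accuracy and running time.

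Now suppose $k\le n/256$, so that $k\in\mathcal K$. Then `Learn` proceeds as follows.

1. Fix a key $\kappa_0$ with $t=0^d$, and set $H=\{g_{\kappa_0,1,1},\,g_{\kappa_0,-1,-1}\}$. These two concepts are negations of each other.
2. Repeat $\lceil2\ln(2/\delta)/\gamma^2\rceil$ times:
   - (a) Draw a random example, and let $(j,x)$ be its point.
   - (b) For every $u\in\{0,1\}^{2k}$, query $(j,x\oplus e_k(u))$ and record the answer as $y(S_k(x)\oplus u)$.
   - (c) Apply Lemma 2 to $y$ with $\eta=\gamma/2$. For each listed string $z$ that is a key, add the four concepts $g_{z,\pm1,\pm1}$ to $H$.
3. Draw $O((s+\log(1/\delta))/\varepsilon^2)$ new examples, and return a member of $H$ of least empirical error.

Let $g=g_{\kappa,b,b'}$ be an optimal concept, with leaf $t$ and signs $\sigma_i$. Put
$$c_i=\mathbf E_x[\phi(i,x)g(i,x)],\qquad\text{so that}\qquad\langle\phi,g\rangle=\frac1N\sum_ic_i .$$
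Call part $i$ *good* if $c_i\ge\gamma$. We show that, with probability at least $1-\delta/2$, some $h\in H$ satisfies
$$\langle\phi,h\rangle\ge\langle\phi,g\rangle-2\gamma. \tag{8}$$

If fewer than $\gamma N$ parts are good, then $\langle\phi,g\rangle\le2\gamma$, and one of the two initial concepts satisfies (8). Otherwise, let $J$ consist of the $\lceil\gamma N\rceil$ largest good indices.

**Claim 9** *For every $j\in J$, one of the four concepts with key $\kappa|_j$ satisfies (8).*

**Proof** If $j\ge t$, then $\kappa|_j=\kappa$, and $g$ is one of the four.

Let $j<t$, and consider $h=g_{\kappa|_j,\sigma_j,\tau}$ for $\tau\in\{-1,1\}$. By (3), $h$ equals $g$ on the parts $i<j$. By the choice of the sign $\sigma_j$, it also equals $g$ on part $j$. Changing $\tau$ negates $h$ on all later parts, so we can choose $\tau$ to make their total contribution to $\langle\phi,h\rangle$ nonnegative. At most $\lceil\gamma N\rceil-1<\gamma N$ of the later parts are good. Hence
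$$\langle\phi,g\rangle-\langle\phi,h\rangle\le\frac1N\sum_{i>j}c_i\le\frac{\gamma N\cdot1+N\cdot\gamma}{N}=2\gamma.\qquad■$$

**Claim 10** *With probability at least $\gamma^2/2$, a round of Step 2 has $j\in J$ and lists $\kappa|_j$.*

**Proof** The event $j\in J$ has probability at least $\gamma$. Condition on such a $j$, and let
$$Y=2^{-2k}\sum_u y(S_k(x)\oplus u)\,g(j,x\oplus e_k(u)).$$
For each fixed $u$, the point $x\oplus e_k(u)$ is uniform. Averaging over $x$ and the oracle's answers therefore gives $\mathbf E[Y]=c_j\ge\gamma$. Since $Y\le1$, it follows that $\Pr[Y\ge\gamma/2]\ge\gamma/2$.

By (2), $|Y|=|\langle y,W_{k,\kappa|_j}\rangle|$. As $2^k>32s/(\gamma/2)^4$, Lemma 2 lists $\kappa|_j$ whenever $Y\ge\gamma/2$. ■

The rounds are independent, so with probability at least $1-\delta/2$ the event of Claim 10 occurs in some round. Claim 9 then gives (8), which says that $\Delta(A,h)\le\Delta(A,g)+\varepsilon/2$. Since $|H|\le2^{s+2}$, Step 3 estimates all errors to within $\varepsilon/4$ with probability at least $1-\delta/2$. When both events hold, the output has error at most $\Delta(A,g)+\varepsilon$.

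Each round takes time $2^{O(k)}\mathrm{poly}(n)$, so the algorithm is efficient by (7). Its queries do not depend on labels and are $r_k$-local. Finally, $k=\Theta(L)$ and $k\le n/256$, so (1) gives $r_k=O(L/\log(2n/L))$. ■

### 3.6 Bounds on Locality

At accuracy $n^{-K}$, for a constant $K\ge1$, Theorem 8 uses $O(K)$-local queries. To see that this is necessary, we prove a quantitative form of the simulation of Awasthi et al. (2013).

**Theorem 11** *Let $\mathcal F$ be any class over $\{0,1\}^n$, let $r\ge1$, and let $M$ be the least power of two exceeding $\sum_{j\le2r}\binom nj$. Suppose that* `Alg` *agnostically learns $\mathcal F$ in time $T$ with $r$-local queries, accuracy $\varepsilon$ and failure probability $1/(8M)$. Then, from uniform examples of any Boolean function $f$, one can find a hypothesis of error at most $\Delta((U,f),\mathcal F)+2M\varepsilon$ in time $\mathrm{poly}(n,M,T,1/\varepsilon)$, with probability at least $1/2$.*

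**Proof** We may assume that
$$M2^{T+2}\exp(-\varepsilon^22^{n-1})\le1/8. \tag{9}$$
Otherwise $2^n=O((T+\log M)/\varepsilon^2)$, and we can collect the whole truth table of $f$ from $O(n2^n)$ examples.

Build a binary matrix with $\log M$ rows and $n$ columns greedily, choosing each column to differ from every sum of at most $2r-1$ earlier columns. Its kernel has no nonzero vector of weight at most $2r$. The kernel has at most $M$ cosets, each of density at least $1/M$. Within a coset $Q$, the balls of radius $r$ around distinct points are disjoint.

Let $\psi$ be a uniformly random Boolean function, sampled as its values are needed. For each coset $Q$, let $f_Q$ equal $f$ on $Q$ and $\psi$ elsewhere. We run `Alg` on $f_Q$, generating each of its examples as follows.

Choose a uniform $x$ and search its ball of radius $r$ for a point of $Q$. If there is none, use $x$. Otherwise $x=v\oplus e$ for a unique $v\in Q$ and $e$ of weight at most $r$. Draw examples of $f$ until one has its point $v'$ in $Q$, and use $v'\oplus e$.

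Conditioned on $e$, both $v$ and $v'$ are uniform in $Q$, so the point produced is uniform. The only point of $Q$ within distance $r$ of it is $v'$, whose label we know. We can therefore label the example and answer all local queries exactly. Over all cosets, the expected number of examples of $f$ used is at most $M^2T$. We abort after $8M^2T$ examples, which happens with probability at most $1/8$.

Let $h_Q$ be the output for $Q$, and let $g\in\mathcal F$ be optimal for $f$. With probability at least $7/8$, every $Q$ satisfies
$$\langle f_Q,h_Q\rangle\ge\langle f_Q,g\rangle-2\varepsilon .$$
For fixed $h$ and $Q$, Hoeffding's inequality gives
$$\Pr_\psi\Big[\,\big|\mathbf E[\psi h\mathbf 1_{\overline Q}]\big|>\varepsilon\Big]\le2\exp(-\varepsilon^22^{n-1}).$$
Take a union bound over all cosets, with $h$ ranging over $g$ and all circuits described by at most $T$ bits. By (9), with probability at least $7/8$ none of these deviations occurs.

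So with probability at least $5/8$ we do not abort, and every $Q$ satisfies
$$\mathbf E[fh_Q\mathbf 1_Q]\ge\mathbf E[fg\mathbf 1_Q]-4\varepsilon .$$
Output the function $h$ that equals $h_Q$ on each $Q$. Summing over cosets gives $\langle f,h\rangle\ge\langle f,g\rangle-4M\varepsilon$, as required. ■

**Corollary 12** *Let $K$ and $r$ be positive integers. If $\mathcal F$ is not weakly PAC learnable and has an efficient agnostic learner whose queries at accuracy $n^{-K}$ are $r$-local, then $r\ge K/2$.*

**Proof** Otherwise $2M\varepsilon=O(n^{2r-K})\le1/4$ for large $n$. Theorem 11 then learns $\mathcal F$ in polynomial time with advantage $1/4$. ■

## 4. Discussion

The hybrid argument of Theorem 7 works for any efficient test. Hence, if ordinary one-way functions exist, a random root seed gives a concept whose labels on polynomially many uniform points are pseudorandom. Conversely, any efficiently computable family with this property yields a pseudorandom generator: output the points together with more labels than there are seed bits. This stronger, average-case form of the separation is therefore equivalent to the existence of one-way functions.

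For the worst-case form in Theorem 5, the evident necessary condition is that polynomial-size circuits are hard to learn from uniform examples. We do not know whether that condition is also sufficient.
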